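# A Short Proof of Uniform-PAC Guarantees for Model-Based RL with Bounded Eluder Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, He and Gu (2023) gave uniform-PAC guarantees for nonlinear bandits and model-based reinforcement learning (RL) with bounded eluder dimension. We derive both guarantees from one pair of short lemmas, quoting only Ville's inequality and Hoeffding's lemma. The sample complexities are unchanged, and the failure probabilities are smaller. The key observation for RL is that the model errors, clipped at any fixed scale, have a bounded sum over all episodes, and a single supermartingale transfers this bound to the suboptimality gaps. Two details of the original algorithms have to be fixed: the confidence parameter must be split across levels, and the confidence sets must be refreshed between episodes. We give examples showing that the guarantees can fail otherwise.

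## 1 Introduction

A uniform-PAC guarantee (Dann et al., 2017) bounds the number of $\epsilon$-suboptimal episodes in an infinite run, for all $\epsilon$ at once. Wu et al. (2023) obtained the first such guarantees beyond linear function approximation. Their algorithms, $\mathcal F$-UPAC-OFUL and $\mathcal F$-UPAC-VTR, sort samples into levels by confidence width. The sample complexities are $\tilde O(d_Kd_E/\epsilon^2)$ for bandits and $\tilde O(H^3d_Kd_E/\epsilon^2)$ for Markov decision processes (MDPs). Here $H$ is the horizon, $d_K$ controls the metric entropy, and $d_E$ is the eluder dimension.

Their analysis shows that each level stays small and that each confidence set contains the truth. We keep this plan and shorten the arguments, as summarized in Table 1. Our contributions are as follows.

- We prove the confidence bound by placing the discretization error inside the supermartingale. This removes the separate discretization lemma and its union bound over time.
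- We pass from level sizes to suboptimal episodes by bounding a sum of clipped errors. There is no signed noise term, no concentration along a random subsequence of episodes, and no quadratic inequality to solve.
- We identify two details of the original specification that need fixing (Sections 4.3 and 5.2). In particular, the MDP bound is false if confidence sets are refreshed in the middle of an episode. For that variant we prove the bound with $H^4$ in place of $H^3$, and show that this exponent cannot be lowered.

**Table 1.** Ingredients of the two analyses.

| Step | Wu et al. (2023) | This paper |
|---|---|---|
| Level sizes | Imported width-counting result, then a proof by contradiction for each setting | One greedy placement for both settings |
| Confidence sets | Imported martingale and discretization lemmas, and an imported theorem for MDPs | One supermartingale argument for both settings |
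| Suboptimal episodes | Imported regret decomposition, Azuma's inequality on a subsequence, and a quadratic inequality | One supermartingale for clipped errors |

The whole proof consists of Section 6 and Appendices A and B. Appendix C justifies the two fixes and is not used in the proof.

## 2 Related Work

### 2.1 Uniform-PAC Guarantees

Dann et al. (2017) introduced the criterion for tabular MDPs. He et al. (2021) achieved it for linear bandits and linear MDPs with a multi-level partition inspired by Chu et al. (2011). Wu et al. (2023) carried this partition over to general function classes, and the algorithms and rates studied here are theirs. Liu et al. (2024) study a last-iterate strengthening of the criterion. Ke et al. (2026) use accuracy levels for policy iteration under deterministic dynamics. We know of no other proof of the MDP theorem of Wu et al.

### 2.2 Techniques for General Function Approximation

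The eluder dimension and the least-squares confidence sets come from Russo and Van Roy (2013), and value-targeted regression from Ayoub et al. (2020). Our level-size proof is a one-pass form of Russo and Van Roy's disjoint-subsequence argument. Osband and Van Roy (2014) adapted that argument to episodic delay, and Wang et al. (2020) use a similar placement.

Our confidence proof adapts bracketing from maximum likelihood theory (van de Geer, 2000; see Liu et al., 2022, for a use in RL). Clipping of errors appears in Simchowitz and Jamieson (2019) and Zhang et al. (2021). Appendix A also uses the standard simulation identity, and a supermartingale of the kind that Dann et al. (2017) apply to visit counts. We prove the forms that we need.

## 3 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. For a set $\mathcal C$ of sample indices, $\|g\|_{\mathcal C}^2=\sum_{i\in\mathcal C}g(X_i)^2$. The width of a function class $\mathcal G$ at $x$ is $w_{\mathcal G}(x)=\sup_{f,f'\in\mathcal G}(f(x)-f'(x))$. Throughout, $\delta\in(0,1/2]$. The optimizers in the algorithms are assumed to exist, and ties are broken by a fixed measurable rule.

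We quote two textbook facts.

- *Ville's inequality.* A nonnegative supermartingale started at $1$ ever exceeds $1/p$ with probability at most $p$.
- *Hoeffding's lemma.* If $Y\in[0,H]$, then $Y-\mathbb EY$ is $\sigma$-sub-Gaussian with $\sigma=H/2$. That is, $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

### 3.1 Episodic Markov Decision Processes

An MDP has a state space $\mathcal S$, a finite action set $\mathcal A$, a horizon $H$, and a known reward $r:\mathcal S\times\mathcal A\to[0,1]$. Its transition kernel $P^*$ is an unknown member of a known family $\mathcal P$. Let $V_h^{*,P}$ be the optimal value function at step $h$ under $P$, and let $V_h^\pi$ be the value of a policy $\pi$ under $P^*$. Episode $k$ starts from an arbitrary state $s_{k,1}$. If the agent plays $\pi_k$, its gap is
$$\Delta_k=V_1^{*,P^*}(s_{k,1})-V_1^{\pi_k}(s_{k,1}).$$

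### 3.2 The Uniform-PAC Guarantee

An algorithm is uniform-PAC with sample complexity $N(\epsilon,\delta)$ if, with probability at least $1-\delta$, it satisfies $\sum_{k=1}^\infty\mathbf 1\{\Delta_k>\epsilon\}\le N(\epsilon,\delta)$ for every $\epsilon>0$. Since $\Delta_k\le H$, only $\epsilon<H$ matters.

### 3.3 Complexity Measures

Let $\mathcal N(\mathcal F,\alpha)$ be the least size of a subset of $\mathcal F$ that approximates every member within $\alpha$ in the sup norm.

**Assumption 3.1.** For some $d_K\ge1$, we have $\log\mathcal N(\mathcal F,\alpha)\le d_K\log(1/\alpha)$ for all $\alpha\in(0,1)$.

**Definition 3.2.** The eluder dimension $\dim_E(\mathcal F,\gamma)$ is the greatest length of a sequence $x_1,\dots,x_n$ with the following property. For some $\gamma'>\gamma$ and every $i$, there are $f,f'\in\mathcal F$ with
$$f(x_i)-f'(x_i)>\gamma',\qquad \sum_{j<i}\big(f(x_j)-f'(x_j)\big)^2\le\gamma'^2 .$$

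The dimension is nonincreasing in $\gamma$. We assume that it is finite, and by convention take it to be at least $1$.

## 4 Uniform-PAC Bounds for Nonlinear Bandits

### 4.1 The Bandit Problem

Let $\mathcal F$ be a class of $[0,1]$-valued functions containing an unknown $f^*$. In round $k$ the agent picks $X_k$ from a given set $\mathcal A_k$ and observes $Y_k$. The noise $Y_k-f^*(X_k)$ is $1$-sub-Gaussian given $X_1,Y_1,\dots,X_k$. The gap is $\Delta_k=\max_{x\in\mathcal A_k}f^*(x)-f^*(X_k)$.

### 4.2 Algorithm

We describe the levels for $[0,H]$-valued functions, $\sigma$-sub-Gaussian noise, and at most $H$ samples per round. Bandits have $H=\sigma=1$. MDPs will have $\sigma=H/2$, with episodes as rounds.

**Parameters.** For $l\ge1$, put
$$\gamma_l=H2^{-l},\qquad d_l=\dim_E(\mathcal F,\gamma_l),\qquad A_l=64H^24^ld_Kd_l .$$
Let $U_l$ be the larger root of $U=A_l\log(U/\delta)$, and let $\Lambda_l=\log(U_l/\delta)$. Fix any $N_l$ with
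$$2^l\,\mathcal N(\mathcal F,1/U_l)\le N_l\le2^l\,U_l^{d_K}.$$
The radius of level $l$, when it holds $t$ samples, is
$$\beta_t^l=8\sigma^2\log\frac{N_l}{\delta}+\frac{2t}{U_l}\Big(8H+\sqrt{8\sigma^2\log(4t^22^l/\delta)}\Big),\tag{1}$$
where the second term is zero at $t=0$.

**Confidence sets.** Let $\mathcal C_k^l$ be the set of samples in level $l$ at the start of round $k$. Let $\hat f_k^l$ minimize $\sum_{i\in\mathcal C_k^l}(f(X_i)-Y_i)^2$ over $\mathcal F$. Define
$$\mathcal F_k^l=\Big\{f\in\mathcal F:\|f-\hat f_k^l\|^2_{\mathcal C_k^l}\le\beta^l_{|\mathcal C_k^l|}\Big\},\qquad \mathcal F_k=\bigcap_{l\ge1}\mathcal F_k^l .$$
Empty levels impose no constraint. We also set $\mathcal F_k^0=\mathcal F$ and $\gamma_0=H$. If $\mathcal F_k$ is empty, the algorithms make a fixed default choice.

**Assignment rule.** Let $S$ be the highest nonempty level, or $1$ if there is none. A sample $(X,Y)$ from round $k$ is assigned to the least $l\in[S]$ with $w_{\mathcal F_k^l}(X)>\gamma_l$. If there is no such level, it is assigned to $S+1$. Thus a sample assigned to level $l$ satisfies
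$$w_{\mathcal F_k^{l-1}}(X)\le\gamma_{l-1},\tag{2}$$
$$w_{\mathcal F_k^{l}}(X)>\gamma_l\quad\text{or}\quad\mathcal C_k^l=\emptyset.\tag{3}$$

> **Algorithm 1** ($\mathcal F$-UPAC-OFUL). In round $k=1,2,\dots$:
> 1. Play $X_k\in\arg\max_{x\in\mathcal A_k}\sup_{f\in\mathcal F_k}f(x)$.
> 2. Observe $Y_k$ and assign $(X_k,Y_k)$ to a level.

### 4.3 Main Results

**Theorem 4.1.** There is an absolute constant $c$ such that, under Assumption 3.1, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\sum_{k=1}^\infty\mathbf 1\{\Delta_k>\epsilon\}\le c\,\frac{d_Kd_E}{\epsilon^2}\log\frac{d_Kd_E}{\epsilon\delta}$$
for all $\epsilon\in(0,1)$, where $d_E=\dim_E(\mathcal F,\epsilon/2)$.

This is the bandit theorem of Wu et al. (2023), with failure probability $\delta$ in place of $2\delta$.

**The confidence radius.** The radius displayed by Wu et al. omits the factor $2^l$ in $N_l$. Their proof uses confidence $2^{-l}\delta$ at level $l$ and so arrives at (1). Appendix C.2 shows that the factor cannot simply be dropped. Their option of replacing the entropy by $d_K\log U_l$ is covered as printed once $d_K$ is increased by $1/2$, because $2^l\le U_l^{1/2}$.

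## 5 Uniform-PAC Bounds for Episodic MDPs

### 5.1 Algorithm

Let $\mathcal V=\{V_h^{*,P}:h\in[H],P\in\mathcal P\}$. On $\mathcal S\times\mathcal A\times\mathcal V$, define
$$f_P(s,a,V)=\int V(s')\,P(ds'\mid s,a),\qquad\mathcal F=\{f_P:P\in\mathcal P\},\qquad f^*=f_{P^*}.$$
We use the levels of Section 4.2 with $\sigma=H/2$.

> **Algorithm 2** ($\mathcal F$-UPAC-VTR). In episode $k=1,2,\dots$:
> 1. Observe $s_{k,1}$. Choose $P_k$ maximizing $V_1^{*,P}(s_{k,1})$ subject to $f_P\in\mathcal F_k$.
> 2. Set $V_{k,h}=V_h^{*,P_k}$. Play the greedy optimal policy $\pi_k$ of $P_k$, obtaining $(s_{k,h},a_{k,h})_{h\in[H]}$.
> 3. For $h=1,\dots,H-1$, assign to a level the sample with $X_{k,h}=(s_{k,h},a_{k,h},V_{k,h+1})$ and $Y_{k,h}=V_{k,h+1}(s_{k,h+1})$.

Given the history up to $a_{k,h}$, the response $Y_{k,h}\in[0,H]$ has mean $f^*(X_{k,h})$. By Hoeffding's lemma, its noise is conditionally $\sigma$-sub-Gaussian.

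### 5.2 Main Results

**Theorem 5.1.** There is an absolute constant $c$ such that, under Assumption 3.1, with probability at least $1-2\delta$, Algorithm 2 satisfies
$$\sum_{k=1}^\infty\mathbf 1\{\Delta_k>\epsilon\}\le\frac1\epsilon\sum_{k=1}^\infty\Delta_k\mathbf 1\{\Delta_k>\epsilon\}\le c\,\frac{H^3d_Kd_E}{\epsilon^2}\log\frac{H^2d_Kd_E}{\epsilon\delta}$$
for all $\epsilon\in(0,H)$, where $d_E=\dim_E(\mathcal F,\epsilon/(4H))$.

**Relation to the bound of Wu et al. (2023).** Their theorem bounds the leftmost sum, with failure probability $3\delta$ and with the eluder dimension at the finer scale $\epsilon/(8H)$. Theorem 5.1 implies that bound.

**When the confidence sets are refreshed.** Algorithm 2 tests all samples of an episode against the sets that were used to choose $P_k$. The pseudocode of Wu et al. instead updates a set after each insertion. Their proof, however, needs $P_k$ to lie in the sets being tested, and a mid-episode update can remove it. No other argument can close this gap: Appendix C.1 shows that the mid-episode variant requires $H^4$ in place of $H^3$.

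## 6 Proof for Nonlinear Bandits

The following two lemmas hold for both algorithms. They are proved in Appendix B.

**Lemma 6.1.** On every sample path, level $l$ receives at most
$$n_l:=(62\cdot4^ld_K\Lambda_l+2H)\,d_l\le U_l$$
samples. Moreover, $d_l$ and $\Lambda_l$ are nondecreasing in $l$, and $\log(2^l/\delta)\le\Lambda_l\le2\log(A_l/\delta)$.

**Lemma 6.2.** With probability at least $1-\delta$, we have $f^*\in\mathcal F_k^l$ for all $k$ and $l$.

*Proof of Theorem 4.1.* Work on the event of Lemma 6.2, and let $l_k$ be the level of sample $k$. Optimism and (2) give
$$\Delta_k\le\sup_{f\in\mathcal F_k}f(X_k)-f^*(X_k)\le w_{\mathcal F_k^{l_k-1}}(X_k)\le\gamma_{l_k-1}.$$
Choose $L\ge1$ with $\epsilon/2<\gamma_L\le\epsilon$. Then $d_L\le d_E$, and $\Delta_k>\epsilon$ forces $l_k\le L$. By Lemma 6.1, the number of such rounds is at most
$$\sum_{l\le L}U_l\le\tfrac43\cdot64\cdot4^Ld_Kd_L\Lambda_L\le\frac{342\,d_Kd_E\Lambda_L}{\epsilon^2}.$$
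Put $q=d_Kd_E/(\epsilon\delta)\ge2$. Then $A_L/\delta\le256q^2\le q^{10}$, so $\Lambda_L\le20\log q$. ∎

## 7 Conclusion

The uniform-PAC guarantees of Wu et al. (2023) follow from one greedy placement argument and two uses of Ville's inequality, with the same lemmas serving bandits and MDPs. The analysis also shows that the timing of the updates matters: the $H^3$ rate holds when confidence sets are refreshed between episodes, and can fail when they are refreshed after each insertion.

## Appendix A. Proof of Theorem 5.1

Let $\mathbb E_k$ denote expectation given the first $k-1$ episodes and $s_{k,1}$. For $L\ge1$, define the model errors and their clipped sum by
$$e_{k,h}=f_{P_k}(X_{k,h})-f^*(X_{k,h}),\qquad Z_k^L=\sum_{h<H}(e_{k,h}-\gamma_L)_+\in[0,H^2].$$

Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E_k\exp(-Z_k^L/H^2)\le\exp(-\mathbb E_kZ_k^L/(2H^2))$. Hence
$$\exp\Big(H^{-2}\sum_{k\le K}\big(\tfrac12\mathbb E_kZ_k^L-Z_k^L\big)\Big)$$
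is a supermartingale in $K$. Apply Ville's inequality with $p=2^{-L}\delta$. With probability at least $1-\delta$, for every $L$,
$$\sum_{k}\mathbb E_kZ_k^L\le2\sum_kZ_k^L+2H^2\Lambda_L.\tag{4}$$

Work on this event and the event of Lemma 6.2. Given $\epsilon\in(0,H)$, choose $L$ with $\epsilon/4<H\gamma_L\le\epsilon/2$. Then $d_L\le d_E$ and $2H<2^L<4H^2/\epsilon$.

**Clipped errors control the gaps.** For $h<H$, the Bellman equation of $P_k$ reads
$$V_{k,h}(s_{k,h})=r(s_{k,h},a_{k,h})+f^*(X_{k,h})+e_{k,h}.$$
Here $f^*(X_{k,h})$ is the conditional mean of $V_{k,h+1}(s_{k,h+1})$. Also $V_{k,H}(s_{k,H})=r(s_{k,H},a_{k,H})$. Taking $\mathbb E_k$, telescoping, and using optimism, we get
$$\Delta_k\le V_{k,1}(s_{k,1})-V_1^{\pi_k}(s_{k,1})=\mathbb E_k\sum_{h<H}e_{k,h}\le\frac\epsilon2+\mathbb E_kZ_k^L .$$
Therefore
$$\Delta_k\mathbf 1\{\Delta_k>\epsilon\}\le2\,\mathbb E_kZ_k^L.\tag{5}$$

**Level sizes control the clipped errors.** Both $f_{P_k}$ and $f^*$ lie in $\mathcal F_k$. By (2), a sample assigned to level $l$ has $e_{k,h}\le\gamma_{l-1}=2\gamma_l$. In particular, it contributes nothing to $Z_k^L$ if $l>L$. Lemma 6.1 gives
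$$\sum_kZ_k^L\le\sum_{l\le L}2\gamma_ln_l\le248H2^Ld_Kd_L\Lambda_L+4H^2d_L\le250H2^Ld_Kd_L\Lambda_L.\tag{6}$$

Combining (4), (5) and (6),
$$\sum_k\Delta_k\mathbf 1\{\Delta_k>\epsilon\}\le1002\,H2^Ld_Kd_L\Lambda_L\le\frac{4008\,H^3d_Kd_E\Lambda_L}{\epsilon}.$$
Put $q=H^2d_Kd_E/(\epsilon\delta)\ge2H$. Then $A_L/\delta\le1024H^2q^2\le q^{12}$, so $\Lambda_L\le24\log q$. ∎

## Appendix B. Proofs of the Lemmas in Section 6

### B.1 Proof of Lemma 6.1

**The parameters.** The convex function $U-A_l\log(U/\delta)$ is negative at $U=A_l$. So $U_l>A_l\ge64\cdot4^l$, and $U_l$ increases with $A_l$. As $d_l$ is nondecreasing, this gives the monotonicity and the lower bound on $\Lambda_l$. The upper bound follows from $\log x\le\sqrt x$, which yields $U_l/\delta\le(A_l/\delta)^2$. The inequality $n_l\le A_l\Lambda_l=U_l$ is immediate.

Next, $U_l\ge256\log256>e^7$, so $\Lambda_l\ge7$. Using $\sigma\le H$ and $2^l\le\sqrt{U_l}/8$ in (1), we obtain for $t\le U_l$ that
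$$\beta_t^l/H^2\le8\big(\tfrac32d_K\Lambda_l-\log8\big)+16+\sqrt{80\Lambda_l}\le15.5\,d_K\Lambda_l .$$
Thus, with $B=62\cdot4^ld_K\Lambda_l$,
$$4\beta_t^l\le B\gamma_l^2\qquad\text{for all }t\le U_l.\tag{7}$$

**The placement.** Set aside the samples from the first round in which level $l$ receives any. There are at most $H$ of them. We place the later samples, in order, into $\lfloor B\rfloor+H$ bins. We maintain that each placed input $X$ has a pair $f,f'\in\mathcal F$ with $f(X)-f'(X)>\gamma_l$ and with squared distance at most $\gamma_l^2$ on the earlier members of its bin.

Such a bin satisfies Definition 3.2 with $\gamma'$ slightly above $\gamma_l$, so it has at most $d_l$ members. As long as the placement succeeds, the level therefore holds at most $H+(B+H)d_l\le n_l\le U_l$ samples.

Suppose it has succeeded so far, and let $X$ arrive in round $k$. By (3), there are $f,f'\in\mathcal F_k^l$ with $f(X)-f'(X)>\gamma_l$. The triangle inequality and (7) give $\|f-f'\|^2_{\mathcal C_k^l}\le B\gamma_l^2$. Fewer than $H$ bins have been used in round $k$, so at least $\lfloor B\rfloor+1$ bins are disjoint subsets of $\mathcal C_k^l$. On one of them the squared distance is at most $\gamma_l^2$, and we place $X$ there. Hence the placement never fails. ∎

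### B.2 Proof of Lemma 6.2

Number the samples chronologically. Put $\rho=H/\sigma\in\{1,2\}$ and
$$z_i=\frac{Y_i-f^*(X_i)}\sigma,\qquad v_i(f)=\frac{f(X_i)-f^*(X_i)}\sigma\in[-\rho,\rho].$$
Given $X_1,Y_1,\dots,X_i$, the level of sample $i$ is determined and $z_i$ is $1$-sub-Gaussian.

Let $\phi(v,z)=\exp(vz/2-v^2/8)$. For $|v|\le\rho$, the inequality $x\le e^{x-1}$ gives
$$|\partial_v\phi(v,z)|\le\Big(\frac{|z|}2+\frac\rho4\Big)e^{\rho|z|/2}\le\psi(z):=\exp\Big(\frac{(\rho+1)|z|}2+\frac\rho4-1\Big).$$
If $z$ is $1$-sub-Gaussian, then
$$\mathbb E\phi(v,z)\le1,\qquad \mathbb E\psi(z)\le2\exp\Big(\frac{(\rho+1)^2}8+\frac\rho4-1\Big)\le2\rho .$$
The last step reads $2e^{-1/4}\le2$ for $\rho=1$, and $2e^{5/8}\le4$ for $\rho=2$.

Fix $l$ and put $a=1/(\sigma U_l)$. For each $g$ in a minimal $(1/U_l)$-cover of $\mathcal F$, the product
$$\prod_{i\in\mathcal C}e^{-2\rho a}\big[\phi(v_i(g),z_i)+a\psi(z_i)\big]$$
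over the current contents $\mathcal C$ of level $l$ is then a nonnegative supermartingale. By Ville's inequality, all these products stay at most $N_l/\delta$ at all times and levels, except with probability at most $\sum_l\mathcal N(\mathcal F,1/U_l)\,\delta/N_l\le\delta$.

On this event, let $\hat f$ be the least-squares fit on $\mathcal C$, write $\hat v_i=v_i(\hat f)$, and take $g$ in the cover within $1/U_l$ of $\hat f$. Then $|\hat v_i-v_i(g)|\le a$, so each square bracket is at least $\phi(\hat v_i,z_i)$. Since $\hat f$ fits the data at least as well as $f^*$, we also have $\sum_{\mathcal C}\hat v_i^2\le2\sum_{\mathcal C}\hat v_iz_i$. Therefore
$$\frac18\sum_{i\in\mathcal C}\hat v_i^2\le\sum_{i\in\mathcal C}\log\phi(\hat v_i,z_i)\le\log\frac{N_l}\delta+2\rho a|\mathcal C|.$$
Multiplying by $8\sigma^2$ gives
$$\|\hat f-f^*\|_{\mathcal C}^2\le8\sigma^2\log\frac{N_l}\delta+\frac{16H|\mathcal C|}{U_l}\le\beta^l_{|\mathcal C|}.\qquad∎$$

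## Appendix C. Why the Two Fixes Are Needed

### C.1 Refreshing the Sets in Mid-Episode

Consider the variant of Algorithm 2 that recomputes a confidence set after each insertion and uses it at once in the assignment rule.

**Proposition C.1.**

(a) This variant satisfies Theorem 5.1 with $H^4$ in place of $H^3$.

(b) Let $H\ge64$ be a power of two. There is an instance with $d_K=2$ and eluder dimension at most $3$ at every scale, together with a fixed sequence of initial states, on which the variant surely has at least $H^4/2$ episodes with $\Delta_k\ge1/8$. This holds with or without the factor $2^l$ in $N_l$.

For $\epsilon=1/9$ and $\delta=1/4$, an $H^3$ guarantee would allow only $O(H^3\log H)$ such episodes.

*Proof of (a).* The proofs in Appendix B apply equally to the sets computed after each insertion. Let $l$ be the lowest level used in episode $k$. The set at level $l-1$ does not change during the episode, and every sample passes its test. So $e_{k,h}\le2\gamma_l$ for all $h$, and $Z_k^L\le2H\gamma_l\mathbf 1\{l\le L\}$. At most $n_l$ episodes have lowest level $l$. Hence (6) holds with an extra factor $H$, and the rest of Appendix A is unchanged. ∎

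*Proof of (b).* We use only two properties of the radii:
$$\beta_t^l>H^2,\qquad\beta_{t+1}^l-\beta_t^l\ge\iota_l:=16H/U_l .$$

**The instance.** Let $n=H/2$. There are absorbing states $\top$ and $\bot$, with rewards $1$ and $0$. The other states are pairs $(u,h)$ with $h\in[n]$ and $u=(b_i,c_i)_{i\in[n]}\in[0,1/H]^{2n}$. We identify $(u,n+1)$ with $\bot$.

There are two actions, which differ only at the states $(u,1)$. There, *quit* pays $\frac12\sum_ib_i$ and leads to $\bot$. Every other move from $(u,h)$ pays $0$. Under $P^*$ it leads to $(u,h+1)$. Under two further models $P^b$ and $P^c$, it leads to $\top$ instead with probability $b_h/D_h$ and $c_h/D_h$ respectively, where
$$D_h=H-h-\sum_{i>h}b_i\ge H/4 .$$

Take $\mathcal P=\{P^*,P^b,P^c\}$. The three functions in $\mathcal F$ lie within $4/H\le1/2$ of $f^*$, so $d_K=2$ is valid. An unordered pair of functions can serve at most once in Definition 3.2, so the eluder dimension is at most $3$.

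The true transitions are deterministic, so every least-squares fit agrees with $f^*$ on its data. A model $P$ is therefore in the set at level $l$ exactly when its *loss* $\|f_P-f^*\|^2$ on that level is at most the radius. A sample on which all three models agree opens a new level and adds no loss.

Begin with one episode at $\bot$, after which $S=H$. Let $m=2\log_2H$, so that $\gamma_m=1/H$, and let $I=\{m+1,\dots,m+H/4\}\subset[H]$. We use two kinds of episodes, each starting from some $(u,1)$.

- A *trap* has $\sum b_i\ge1/4$ and $\sum c_i\le2/H$. By backward induction, the value of $(u,h)$ at step $h$ under $P^b$ is $\sum_{i\ge h}b_i$. Under $P^c$, not quitting is worth at most $4\sum c_i\le1/8$. So if $P^b$ is in every set, the agent selects it, does not quit, and has gap at least $1/8$. At step $h\le n$, the errors $f_P-f^*$ of $(P^b,P^c)$ are exactly $(b_h,c_h)$.
- A *repair* has $c_1>0$ and all other entries zero. If $P^c$ is in every set, the agent selects it. The errors are $(0,c_1)$ at step $1$ and zero afterwards.

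**One phase.** Suppose all models are in all sets. We build a trap one step at a time, simulating the assignments as we go. Let $j$ be the least level in $I$ that currently contains $P^b$. Let $t$ be its size, let $\ell$ be the loss of $P^b$ there, and put $x=(\beta_{t+1}^j+\iota_j-\ell)^{1/2}$. Choose
$$(b_h,c_h)=\begin{cases}(1/H,\ 0)&\text{if }x\ge1/H,\\(x,\ \gamma_{j-1})&\text{otherwise.}\end{cases}$$

This sample passes the levels up to $m$, because both errors lie in $[0,\gamma_m]$. It passes the levels strictly between $m$ and $j$, because $P^b$ is absent from them and $c_h\le\gamma_{j-1}$. Its width at level $j$ is at least $\gamma_{j-1}$, so it is assigned to $j$.

The second case removes $P^b$ from level $j$ for the rest of the episode, so it occurs at most once for each $j\in I$. Hence $\sum b_h\ge(n-H/4)/H=1/4$ and $\sum c_h\le2/H$, as a trap requires.

After the trap, the loss of $P^b$ at any level $j$ exceeds the radius by at most $\iota_j$. For each level $j$ that has lost $P^b$, run a repair with $c_1=\gamma_{j-1}$. Its first sample is assigned to $j$, raises the radius by at least $\iota_j$, and adds no loss to $P^b$. This restores $P^b$ to every set and ends the phase.

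**The number of phases.** The construction works as long as $P^c$ is in every set and $P^b$ is in some level of $I$. In one phase, $P^c$ incurs loss at most $2/H^2$ per level, and $P^b$ incurs loss at most $n/H^2$ in total. Through the first $H^4/2$ phases, these losses are at most $H^2$ per level and $|I|H^2$ in total. All radii exceed $H^2$, so both conditions hold throughout. Each phase contains an episode with gap at least $1/8$. ∎

### C.2 Omitting the Factor $2^l$

Run Algorithm 1 with $N_l=\mathcal N(\mathcal F,1/U_l)$ on a single arm, with $\mathcal F=\{0,1/2\}$ and independent standard Gaussian noise. The levels $l\ge2$ fill one after another. Level $l$ stops at the first size $t_l$ with $t_l/4>\beta^l_{t_l}$, which exists by (7). From then on, its set is the singleton $\{\hat f^l\}$.

The sizes $t_l$ are deterministic. They are bounded in $l$, because $N_l=2$ and the second term of (1) tends to zero for each fixed $t$. The estimates $\hat f^l$ are thus independent, and each takes either value with probability bounded away from zero. Almost surely two levels eventually disagree, so $\mathcal F_k$ becomes empty and the optimistic step is no longer defined.
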